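# Learning in Exo-MDPs with Hidden Endogenous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exo-MDP, a known deterministic system is driven by i.i.d. exogenous states with an unknown distribution. Wan, Sinclair, Shah and Wainwright showed that the minimax regret over $K$ episodes of length $H$ is $\tilde\Theta(H\sqrt{rK})$ if the exogenous states are seen and $\tilde\Theta(Hr\sqrt K)$ if they are not, where $r$ is the effective dimension. Both results assume that the endogenous state is seen. We determine what happens when it is hidden too. The regret remains independent of the numbers of states and actions, with no observability assumption, but $r$ moves into the exponent. For fixed $r$, large $H$ and $K\ge H^{r-1}$, the minimax regret is of order
$$H\sqrt K\,\bigl(H\min\{H,\log K\}\bigr)^{(r-1)/4},$$
up to a factor $\sqrt{\log H}$. If the state is audited every $\tau$ stages, the rate is $H\tau^{(r-1)/4}\sqrt K$ up to logarithmic factors.

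## 1. Introduction

Many operational systems follow known rules and face unknown demand. Exo-MDPs model this by separating a random exogenous state, which the agent cannot influence, from an endogenous state that is updated by a known map. Wan et al. (2024) showed that the cost of learning is then governed by the rank $r$ of a known matrix, and that hiding the exogenous state costs only a factor $\sqrt r$.

Their learner still receives evidence about each exogenous state separately, because it sees the endogenous transition that this state causes. A third observation regime remains, in which neither state is seen. There is no fourth, since the exogenous states and the actions determine the endogenous ones.

**An example.** A retailer records orders and sales, but not theft. The stock on the shelf is then unknown between physical counts, and inaccurate records are common in practice (DeHoratius and Raman 2008). The stock still follows a known rule driven by a small exogenous variable. The retailer, however, now faces a partially observed MDP (POMDP), and learning a general POMDP takes exponentially many episodes in the horizon.

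This leads to three questions.

1. *Does a small effective dimension still make learning possible when the endogenous state is hidden?*
2. *If so, what is the minimax regret?*
3. *How much do occasional audits of the state help?*

### 1.1 Contributions

| What the learner sees | Regret | Source |
|---|---|---|
| Exogenous states | $\tilde\Theta(H\sqrt{rK})$ | Wan et al. |
| Every endogenous state | $\tilde\Theta(Hr\sqrt K)$ | Wan et al. |
| Every $\tau$-th endogenous state | $\tilde\Theta(H\tau^{(r-1)/4}\sqrt K)$ | Theorems 2 and 4 |
| Only the total reward | $H\sqrt K(H\min\{H,\log K\})^{(r-1)/4}$, within $\sqrt{\log H}$ | Corollary 1 |

*Table 1. In the last two rows $r$ is fixed, and $\tau$, $H$ and $K$ are large enough.*

**Polynomial structure.** Up to error $\epsilon$, a run of $\tau$ hidden stages depends on the exogenous distribution through piecewise polynomials in $r-1$ variables, of degree about $\min\{\tau,\sqrt{\tau\log(\tau/\epsilon)}\}$. Conversely, a small hidden system can realize any bounded polynomial of degree $D$, scaled by roughly $e^{-D^2/\tau}$.

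**Hidden states.** We prove nearly matching regret bounds. The algorithm uses only the total reward of each episode, and the lower bound uses systems of size polynomial in $H$. The factor $(\log K)^{(r-1)/4}$ is necessary until $K$ is exponential in $H$. At that point the cost of hiding the state has grown from $H^{(r-1)/4}$ to $H^{(r-1)/2}$.

**Periodic audits.** With audits, this cost depends on the time between audits instead of the horizon. At $\tau=1$ our upper bound reduces to $\tilde O(Hr\sqrt K)$.

**Paper organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the polynomial structure. Sections 5 and 6 treat learning without and with audits. The longer proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $n=r-1$, and assume $r\ge2$. The letter $C$ denotes universal constants that may change between lines. For distributions $P,P'$, let $\mathrm{hel}(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$.

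## 2. Related work

**MDPs with exogenous states.** The closest work is Wan et al. (2024), whose model and effective dimension we use. Sinclair et al. (2023), Liang et al. (2026), Maran et al. (2026) and Pla et al. (2026) study observed exogenous inputs. All of these papers assume that the endogenous state is observed.

**Partially observed MDPs.** General POMDPs are exponentially hard to learn (Krishnamurthy et al. 2016). Positive results assume informative observations (Jin et al. 2020, Liu et al. 2022), or that all states are revealed in hindsight (Lee et al. 2023). Chen et al. (2023) and Ryabchenko and Mou (2025) study intermittent state observations without exogenous structure. We allow arbitrary observations and arbitrarily many states.

In our model every value is a polynomial of degree $H$ in $r-1$ parameters. The best bound we can extract from earlier work combines this fact with the eluder dimension of Russo and Van Roy (2013), and is $\tilde O(H\cdot H^{(r-1)/2}\sqrt K)$. We halve the exponent $(r-1)/2$ for polynomial $K$ and show that the result is optimal.

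**Sources of the techniques.** Vinayak et al. (2019) found that the distribution of biases among $K$ coins, each tossed $\tau$ times, can be resolved to scale $1/\min\{\tau,\sqrt{\tau\log K}\}$. The same scale governs our problem, and Lemma 1 is a variant of their Lemma 4.4. Square-root degree reduction goes back to Newman and Rivlin (1976). The lower bound combines the extractor of von Neumann (1951), the bandit argument of Auer et al. (2002), bump functions as in Scarlett et al. (2017), and the repeated reward of Wan et al.

Algorithm 1 adapts phased elimination (Lattimore et al. 2020), with confidence levels in the style of Audibert and Bubeck (2009). Algorithm 2 is optimistic maximum likelihood (Liu et al. 2022). Its analysis follows the Hellinger approach of Foster et al. (2021) and Wang et al. (2024).

## 3. Formal Setup

### 3.1 Exo-MDPs with a Sensor

A *system* consists of finite sets $\mathcal S,\mathcal X,\mathcal A$, a horizon $H$, an initial state $s_1$, and maps $f,g,o$. All of these are known. The exogenous states $X_h\in\mathcal X$ are i.i.d. with unknown law $p$, and
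$$S_{h+1}=f(S_h,A_h,X_h),\qquad R_h=g(S_h,A_h,X_h)\in[0,1].$$
The *sensor* $o$ is an arbitrary function on $\mathcal S$, possibly constant. A policy chooses $A_h$ as a function of the readings $o(S_1),\dots,o(S_h)$. Let $\Pi$ be the finite set of such policies, and let $V^\pi(p)$ be the expected total reward.

As in Wan et al., the *effective dimension* $r$ is the dimension of the span of the functions
$$x\mapsto \mathbf 1\{f(s,a,x)=s'\}\qquad\text{and}\qquad x\mapsto g(s,a,x),$$
over all $s,a,s'$. In particular, $r\le|\mathcal X|$.

### 3.2 Observations and Performance Objective

Fix an *audit period* $\tau\in[H]$. Divide each episode into blocks of $\tau$ stages, the last possibly shorter. In episode $k$ the learner runs a policy $\pi_k$. Afterwards it knows the readings, the state at the start of each block, and the total reward of each block.

The case $\tau=1$, with $o$ the identity, is the unobserved regime of Wan et al. When $\tau=H$, the learner gets only the readings and the total reward. Let
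$$\mathrm{Regret}(K)=\sum_{k=1}^K\Bigl(\max_{\pi\in\Pi}V^\pi(p)-V^{\pi_k}(p)\Bigr),\qquad
\mathfrak R_\tau=\sup_{\text{systems}}\ \inf_{\text{learners}}\ \sup_p\ \mathbb E[\mathrm{Regret}(K)].$$
The first supremum is over systems with horizon $H$ and effective dimension at most $r$.

### 3.3 Modeling Assumptions

The benchmark knows $p$ but uses the same sensor as the learner. A noisy sensor is modeled by storing its latest reading in the state, so that its noise counts toward $r$. Audits that arrive during the episode are modeled by adding a clock to the state and letting the sensor report them, which leaves $r$ unchanged. Our results are statistical, and the algorithms are not computationally efficient.

## 4. Polynomial Structure and the Effective Dimension

### 4.1 Reduction to a Linear Model

The transition indicators at any $(s,a)$ sum to one. We can therefore choose a basis $1,\phi_1,\dots,\phi_n$ of the span in Section 3.1 as follows. The functions $\phi_1,\dots,\phi_{n_0}$ are transition indicators which, together with $1$, span all transition indicators. The others are reward functions.

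Put $\theta=\mathbb E_p\phi(X)$. It ranges over a full-dimensional polytope $\Theta\subset[0,1]^n$. Transition probabilities are affine in $(\theta_1,\dots,\theta_{n_0})$, and the mean rewards $\bar g_\theta(s,a)$ are affine in $\theta$.

A *plan* $z$ specifies a block, its starting state, and a rule for choosing actions from the readings within it. The *outcome* of a block consists of its readings and the starting state of the next block. The last block has an empty outcome. Let $P_\theta(\cdot|z)$ be the law of the outcome, and let $\rho_\theta(z)$ be the expected block reward divided by $\tau$.

Both are polynomials in $\theta$ of total degree at most $\tau$. They are thus linear in $\binom{\tau+n}{n}$ features. About the square root of this number suffices for a good approximation.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and*
$$m=\min\Bigl\{\tau+1,\ \bigl\lceil\sqrt{2\tau\log(4r\tau/\epsilon)}\,\bigr\rceil\Bigr\}.$$
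*There are a set $\Sigma$ with $|\Sigma|\le n!$, a map $\theta\mapsto(\sigma,u)\in\Sigma\times[0,1]^n$, and known polynomials $\tilde P_{z,\sigma},\tilde\rho_{z,\sigma}$ of degree at most $m$ in each variable, such that for all $\theta$ and $z$,*
$$\|P_\theta(\cdot|z)-\tilde P_{z,\sigma}(u)\|_1\le\epsilon,\qquad|\rho_\theta(z)-\tilde\rho_{z,\sigma}(u)|\le\epsilon.$$

The approximations are linear in a feature vector $\Phi(\sigma,u)$, whose entries are the monomials in $u$ times the indicators of the values of $\sigma$. Its dimension is at most
$$N(\tau,\epsilon):=n!\,(m+1)^n.$$

*Proof.* The vector $(\theta_1,\dots,\theta_{n_0})$ ranges over a full-dimensional polytope with vertices in $\{0,1\}^{n_0}$. Triangulate it without adding vertices. Each simplex has volume at least $1/n_0!$, so there are at most $n_0!$ simplices. If $n_0=0$, there is a single one-point simplex.

Let $\sigma$ be a simplex containing the vector. Write its barycentric coordinates as
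$$\lambda_i=u_i\prod_{j<i}(1-u_j)\quad(1\le i\le n_0),\qquad \lambda_0=\prod_{j\le n_0}(1-u_j),$$
with $u_i\in[0,1]$. Set $u_i=\theta_i$ for $i>n_0$. Given $\sigma$, the vector $\theta$ has degree at most one in each $u_i$.

Each vertex of $\sigma$ comes from an exogenous symbol. Toss independent coins with biases $u_1,\dots,u_{n_0}$, and select vertex $i$ if coin $i$ is the first head, or vertex $0$ if there is none. The selected symbol induces the same transition kernel as $p$.

Repeat this $\tau$ times and condition on the number of heads of each coin. With $b_k(u)=\binom\tau ku^k(1-u)^{\tau-k}$, the state-action path in the block has law
$$\sum_{k\in\{0,\dots,\tau\}^{n_0}}\mu_k\prod_{i\le n_0}b_{k_i}(u_i),\tag{1}$$
where the probability measures $\mu_k$ depend only on $z$ and $\sigma$. The same formula gives $\rho_\theta(z)$ if $\mu_k$ is replaced by $\tau^{-1}\mathbb E_{\mu_k}\sum_h\bar g_\theta(S_h,A_h)$. This coefficient lies in $[0,1]$ and is affine in $\theta$.

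It remains to approximate the vector $b=(b_0,\dots,b_\tau)$. Substituting $u=\sin^2(\varphi/2)$ makes it an even trigonometric polynomial $\sum_{|j|\le\tau}c_je^{ij\varphi}$. For complex $\varphi$ with imaginary part $\pm t$,
$$\|b(u)\|_1=(|u|+|1-u|)^\tau=\cosh^\tau t\le e^{\tau t^2/2}.$$
Shifting the contour in the formula for $c_j$ gives $\|c_j\|_1\le e^{-|j|t+\tau t^2/2}$. At $t=|j|/\tau$ this is $e^{-j^2/(2\tau)}$.

Keeping the terms with $|j|<m$ gives a polynomial $\tilde b(u)$ of degree less than $m$. It is exact if $m=\tau+1$. Otherwise, on $[0,1]$,
$$\|b-\tilde b\|_1\le2\tau e^{-m^2/(2\tau)}\le\epsilon/(2r).$$
Replacing $b$ by $\tilde b$ in (1) and in the reward formula causes error at most $(1+\epsilon/(2r))^{n_0}-1\le\epsilon$. The reward coefficients add at most one to each degree. ∎

### 4.2 A Converse

Polynomials of higher degree than $\sqrt\tau$ can still appear, with reduced amplitude.

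**Lemma 1.** *Let $Q$ be a real polynomial of degree at most $D\le\ell/2$, with $|Q|\le1$ on $[0,1]$. Then*
$$Q(u)=\sum_{k=0}^\ell c_k\binom\ell ku^k(1-u)^{\ell-k}\qquad\text{with}\qquad|c_k|\le3e^{2D^2/\ell}.$$

For Chebyshev polynomials, Vinayak et al. prove the bound $(\ell+1)e^{D^2/\ell}$. We need a constant prefactor so that the lower bound covers every $K$.

*Proof.* The expansion exists because the Bernstein polynomials form a basis. We have $c_0=Q(0)$ and $c_\ell=Q(1)$. For $0<k<\ell$, put $a=k/\ell$, $v=\ell a(1-a)$ and $w=1-a+ae^{i\omega}$. Homogenizing the expansion and extracting a Fourier coefficient gives
$$c_k\binom\ell ka^k(1-a)^{\ell-k}=\frac1{2\pi}\int_{-\pi}^{\pi}w^\ell\,Q(ae^{i\omega}/w)\,e^{-ik\omega}\,d\omega.\tag{2}$$
The point $u=ae^{i\omega}/w$ satisfies $|u|+|1-u|=1/|w|=:\cosh t$ with $t\ge0$. Bernstein's bound on the growth of a polynomial on this ellipse gives $|Q(u)|\le e^{Dt}$.

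For $y\in[0,1]$, the supremum of $yt-\log\cosh t$ is the relative entropy of $\mathrm{Ber}(\frac{1+y}2)$ from $\mathrm{Ber}(\frac12)$, which is at most $y^2$. Taking $y=2D/\ell$ gives $|w|^{\ell/2}|Q(u)|\le e^{2D^2/\ell}$.

Also $|w|^2=1-4a(1-a)\sin^2(\omega/2)$, so $|w|^{\ell/2}\le e^{-v\omega^2/\pi^2}$. The right side of (2) therefore has modulus at most $\frac12\sqrt{\pi/v}\,e^{2D^2/\ell}$. Finally, $\binom\ell ka^k(1-a)^{\ell-k}\ge(8v)^{-1/2}$ (Cover and Thomas 2006, Lemma 17.5.1), and $\sqrt{2\pi}<3$. ∎

## 5. Learning with Hidden Endogenous States

### 5.1 Lower Bound on Regret

We state the lower bound for a general audit period. Its numerical constants are not optimized.

**Theorem 2.** *Let $10^8r^3\le\tau\le H$ and $K\ge1$, and put $L=\min\{\tau,\log(e+K\tau^{-(r-1)/2})\}$. Then*
$$\mathfrak R_\tau\ \ge\ r^{-Cr}\,H\min\bigl\{K,\ (\tau L)^{(r-1)/4}\sqrt K\bigr\}.$$
*The hard system has $r$ exogenous symbols, at most $H$ actions and $O(H^4)$ states.*

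In the hard system, the actions guess each of the $r-1$ free coordinates of $p$ to accuracy about $1/\sqrt{\tau L}$. The system tests each guess by counting symbols. It combines the results into one random sign, erases its counters, and pays according to that sign. The sign is nearly fair unless the guesses are close, so the learner faces a bandit with about $(\tau L)^{(r-1)/2}$ arms.

By Lemma 1, finer tests produce smaller biases. As $K$ grows, smaller biases matter for regret, which explains the factor $L$. Appendix A gives the proof.

### 5.2 Sample Efficient Algorithm

Let $\tau=H$, so that plans are policies. Put $N=N(H,1/K)$ and $\Lambda=r\log(rH)$. Theorem 1 provides known vectors $a_\pi\in\mathbb R^N$ such that
$$v_\pi(\sigma,u):=\langle a_\pi,\Phi(\sigma,u)\rangle$$
is within $1/K$ of $V^\pi(p)/H$ at the true parameter. The algorithm explores in $N$ dimensions, but fits only the low-dimensional parameter $(\sigma,u)$.

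**Algorithm 1.** Let $j^*$ be the largest integer with $4^{j^*}N\Lambda\le K$. Initially all policies are active. For $j=1,\dots,j^*$, stopping if the episodes run out:

1. Let $T_j=\lceil C_1N(\Lambda+j^*-j)4^j\rceil$, where $C_1$ is a large universal constant.
2. Choose $T_j$ active policies, with repetition, that maximize $\det\sum_ta_{\pi_t}a_{\pi_t}^\top$ on the span of the active vectors.
3. Run them, and let $y_t$ be the total rewards divided by $H$.
4. Choose $(\hat\sigma,\hat u)\in\Sigma\times[0,1]^n$ to minimize $\sum_t(y_t-v_{\pi_t}(\sigma,u))^2$.
5. Deactivate each policy whose fitted value is more than $2\cdot2^{-j}$ below the largest active one.

In any remaining episodes, run an active policy.

**Theorem 3.** *For every system of effective dimension $r$ and every $p$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le CH\sqrt{N(H,1/K)\,K\,r\log(rH)}.$$

The proof is in Appendix B. The last logarithm does not contain $K$, which allows us to determine the dependence on $K$.

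**Corollary 1.** *If $H\ge10^8r^3$ and $K\ge H^{r-1}$, then*
$$r^{-Cr}\ \le\ \frac{\mathfrak R_H}{H\sqrt K\,(H\min\{H,\log K\})^{(r-1)/4}}\ \le\ r^{Cr}\sqrt{\log H}.$$

*Proof.* In Theorem 2, $L\ge\frac12\min\{H,\log K\}$ and $(HL)^{n/4}\le\sqrt K$. In Theorem 3, $\log(4rHK)\le C\log K$, so $(m+1)^2\le CH\min\{H,\log K\}$. ∎

For fixed $r$ and smaller $K$, Theorem 2 matches the minimum of Theorem 3 and $HK$ up to a power of $\log H$. In particular, $\tilde\Theta(H^{(r-1)/2})$ episodes are necessary and sufficient for the regret to fall to a small constant fraction of $HK$.

## 6. Learning with Periodic Audits

### 6.1 Lower Bound on Regret

Theorem 2 covers long audit periods. For short periods, a combination lock shows that regret linear in $r$ is already impossible at $\tau=3$.

**Proposition 1.** *If $H\ge2\tau$, $r\ge2\tau+2$ and $K\ge(4\tau r)^\tau$, then*
$$\mathfrak R_\tau\ge\frac{H}{224}\Bigl\lfloor\frac{r-2}\tau\Bigr\rfloor^{\tau/2}\sqrt K.$$

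The proof is in Appendix A.

### 6.2 Sample Efficient Algorithm

The parameter $\theta$ determines the mean of a block's reward, but not its law. We therefore extract one *signal* from each block. A fair coin decides whether to keep the outcome, or a Bernoulli bit whose mean is the realized block reward divided by $\tau$. The signal records which was kept. Its law is
$$\bar P_\theta(\cdot|z)=\tfrac12P_\theta(\cdot|z)\oplus\tfrac12\mathrm{Ber}(\rho_\theta(z)).$$
The audits and readings tell the learner the plan $z$ of each past block, so it can evaluate the likelihood of the signals.

**Algorithm 2.** Let $\mathcal Q\subset\Theta$ be the finite net defined in Appendix C, and let $\beta=\log(eK|\mathcal Q|)$. Before episode $k$, keep those $\theta\in\mathcal Q$ whose likelihood is at least $e^{-2\beta}$ times the maximum over $\mathcal Q$. Choose $(\theta_k,\pi_k)$ to maximize $V^\pi(\theta)$ over these parameters and all policies. Run $\pi_k$.

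**Theorem 4.** *Let $N=\min\bigl\{\binom{\tau+r-1}{r-1},\,N(\tau,\frac1{4HK})\bigr\}$. For every system of effective dimension $r$ and every $p$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le CH\sqrt{rNK}\,\log(rHK).$$

The proof is in Appendix C. For $\tau=1$ we have $N\le r$, which recovers the rate of Wan et al. For fixed $r$ the bound is $\tilde O(H\tau^{(r-1)/4}\sqrt K)$, matching Theorem 2.

**The inventory example.** Suppose that in each short stage a customer arrives, a unit is stolen, or nothing happens. The sensor reports sales, and the reward is revenue minus purchase cost, rescaled to $[0,1]$. Then $r\le3$. Counting the stock every $\tau$ stages gives regret $\tilde O(H\sqrt{\tau K})$ against the optimal policy, for any lead time and storage capacity. We do not claim that this particular system attains the worst case.

## 7. Conclusion and Future Work

The effective dimension controls learning even when the endogenous state is hidden. It becomes an exponent because a hidden system can aggregate many exogenous draws before revealing anything.

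Three gaps remain. Corollary 1 leaves a factor $\sqrt{\log H}$, and its constants differ by $r^{O(r)}$. For fixed $\tau\ge2$ and growing $r$, our bounds are $r^{\tau/2}$ and $r^{(\tau+1)/2}$, up to logarithms. It would also be useful to know whether natural inventory and queueing systems attain the worst-case exponent.

## Appendix A. Proofs of the Lower Bounds

Both hard systems compute a sign $Y\in\{\pm1\}$ within the first $\min\{\tau,H/2\}$ stages, during which the sensor is constant and the reward is zero. They then enter an absorbing state that stores only $Y$ and pays $(1+Y)/2$ per stage. A policy thus amounts to a fixed sequence of actions, and all feedback is a function of $Y$.

**Lemma 2.** *Consider such a system with $M\ge2$ arms, and laws $p^v$ indexed by the arms. Suppose that under $p^v$, arm $a$ has $\mathbb EY=\Delta\kappa_v(a)$, where*
$$\kappa_v(v)-\kappa_v(a)\ge\tfrac12\ \ (a\ne v),\qquad\sum_v\kappa_v(a)^2\le5,\qquad0<\Delta\le\min\Bigl\{\tfrac14,\tfrac17\sqrt{M/K}\Bigr\}.$$
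*Then every learner has expected regret at least $H\Delta K/32$ under some $p^v$.*

*Proof.* Let $T_a$ count the plays of arm $a$. Let $\mathbb P_0$ be the law of the interaction when all signs are fair. The relative entropy of a fair sign from one with mean $x$ is $-\frac12\log(1-x^2)\le x^2$ for $x^2\le\frac12$. By the chain rule,
$$\frac1M\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{\Delta^2}M\sum_a\mathbb E_0T_a\sum_v\kappa_v(a)^2\le\frac5{49}.$$
Pinsker's and Jensen's inequalities give $\frac1M\sum_v\mathbb E_vT_v\le K/M+K\sqrt{5/98}\le3K/4$. Each wrong arm loses at least $\Delta/2$ in $\mathbb EY$, and hence at least $H\Delta/8$ in value. ∎

### Proof of Theorem 2

Set
$$\ell=\Bigl\lfloor\frac\tau{6r}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac{\sqrt{\tau L}}{120r}\Bigr\rfloor,\qquad\eta=\tfrac13e^{-8q^2/\ell}.$$
Since $1\le L\le\tau$ and $\ell\ge\tau/(12r)$, we have
$$64\sqrt r\le q\le\ell/10,\qquad\eta^r\ge3^{-r}e^{-L/150}.\tag{3}$$

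**Step 1: test polynomials.** Write $u=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. The range $u\in[\frac1{4n},\frac1{2n}]$ corresponds to an interval in $(0,\pi/2]$ of length at least $0.41/\sqrt n$. Let $\varphi_j=2\pi j/q$ and $I_j=[\varphi_j,\varphi_j+\frac\pi{2q}]$. Let $\mathcal J$ be the set of $j$ for which $I_j$ lies in that interval. Its size $J\le q$ satisfies
$$J\ge\frac q{16\sqrt n}-\frac54\ge\frac q{32\sqrt n}\ge2.$$

The Fejér kernel $F(\varphi)=\sin^2(q\varphi/2)/(q^2\sin^2(\varphi/2))$ has degree $q-1$, and its $q$ translates by multiples of $2\pi/q$ sum to one. Define
$$Q_0=\cos(2q\varphi),\qquad Q_j=F(\varphi-\varphi_j)+F(\varphi+\varphi_j)\quad(j\in\mathcal J).$$
These are polynomials in $u$ of degree at most $2q$, bounded by one on $[0,1]$. For $j,j'\in\mathcal J$ they satisfy:

- (a) $Q_j\ge0$ and $\sum_{j\in\mathcal J}Q_j\le1$.
- (b) At $\varphi_{j'}$, we have $Q_j=\mathbf 1\{j=j'\}$.
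- (c) On $I_j$, we have $Q_j\ge8/\pi^2>0.8$.
- (d) $\sum_{j'}\max_{I_{j'}}Q_j\le4$.
- (e) $Q_0$ runs from $1$ to $-1$ on each $I_j$.

For (d), use $F(\psi)\le\pi^2/(q\psi)^2$ for $|\psi|\le\pi$. On $I_{j'}$ with $j'\ne j$, both $|\varphi\pm\varphi_j|$ are at least $3\pi|j-j'|/(2q)$. Hence $Q_j\le8/(9(j-j')^2)$ there, and the sum is at most $1+8\pi^2/27<4$.

**Step 2: a gadget.** Let $\mathcal X=\{0,\dots,n\}$. We use only laws with $p_i\in[\frac1{4n},\frac1{2n}]$ for $i\ge1$, so that $p_0\in[\frac12,\frac34]$. Gadget $(i,j)$ reads $3\ell$ symbols and deterministically outputs a sign.

It first counts the occurrences $k$ of symbol $i$ among $\ell$ symbols. Let $c_k$ be the coefficient of $Q_j$ from Lemma 1, so that $|\eta c_k|\le1$. Fix a binary expansion $(1+\eta c_k)/2=\sum_{s\ge1}t_s2^{-s}$.

The gadget then reads $\ell$ pairs of symbols, with a pointer that starts at $s=1$. A pair (zero, nonzero) advances the pointer. The first pair (nonzero, zero) fixes the output as $2t_s-1$. Other pairs are ignored. If the output is never fixed, it is $1$.

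With infinitely many pairs, the pointer would stop at $s$ with probability $2^{-s}$, and the output would have mean $\eta Q_j(p_i)$. Each pair fixes the output with probability $p_0(1-p_0)\ge3/16$. Truncation therefore changes the mean by at most $2e^{-\ell/5}\le6\eta e^{-0.12\ell}$. Since $n,J\le\ell$ and $\ell\ge640$,
$$\bigl|\mathbb E[\text{output}]-\eta Q_j(p_i)\bigr|\le\eta\delta,\qquad\delta:=\frac1{100nJ}.\tag{4}$$

**Step 3: the system.** Let $\mathcal A=\mathcal J$. The system runs the gadgets
$$(1,0),\ (1,a_1),\ (2,a_2),\ \dots,\ (n,a_n)$$
in order, where $a_i$ is the action at the first stage of the corresponding gadget. All other actions are ignored. The sign $Y$ is the product of the $r$ outputs.

This takes $3r\ell\le\tau/2$ stages. The state stores the stage, the current $a_i$, the count, the pointer and a constant number of bits, so there are $O(H^4)$ states. The effective dimension is at most $|\mathcal X|=r$. The arms are the $M=J^n$ vectors $a\in\mathcal J^n$.

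**Step 4: the hypotheses.** Let $\Delta=\min\{\eta^r/2,\frac17\sqrt{M/K}\}$. For $v\in\mathcal J^n$, set $p_i^v=\sin^2(\varphi_{v_i}/2)$ for $i\ge2$. Set $p_1^v=\sin^2(\varphi/2)$, with $\varphi\in I_{v_1}$ chosen so that gadget $(1,0)$ has mean exactly $\Delta/\eta^n\le\eta/2$. Such a point exists by (e), (4) and continuity. Symbol $0$ takes the remaining mass.

The gadgets read disjoint symbols, so $\mathbb EY=\Delta\kappa_v(a)$. Here $\kappa_v(a)$ is a product of $n$ factors, the $i$-th within $\delta$ of $Q_{a_i}(p_i^v)$. Properties (a)–(d) give
$$\sum_a|\kappa_v(a)|\le(1+J\delta)^n\le1.02,\qquad\kappa_v(v)\ge(0.8-\delta)(1-\delta)^{n-1}\ge0.78,$$
$$\sum_v|\kappa_v(a)|\le(4+J\delta)(1+J\delta)^{n-1}\le4.08.$$
Thus $|\kappa_v(a)|\le0.24$ for $a\ne v$, and $\sum_v\kappa_v(a)^2\le1.02\cdot4.08<5$. Lemma 2 applies.

**Step 5: the rate.** We have $M\ge r^{-Cr}(\tau L)^{n/2}$. By (3), the regret is at least
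$$r^{-Cr}H\min\bigl\{Ke^{-L/150},\ (\tau L)^{n/4}\sqrt K\bigr\}.$$
This proves the claim if $L\le2$. Otherwise $K\tau^{-n/2}\ge e^L-e\ge e^L/2$. Using $e^L\ge(L/n)^n$,
$$\sqrt K\,e^{-L/150}\ge\tfrac12\tau^{n/4}e^{L/4}\ge\tfrac12n^{-n/4}(\tau L)^{n/4}.$$
The first term in the minimum is then at least $r^{-Cr}$ times the second. ∎

### Proof of Proposition 1

Let $J=\lfloor(r-2)/\tau\rfloor$, $\mathcal A=[J]$ and $\mathcal X=\{0,*\}\cup([\tau]\times[J])$. The system sets $Y=1$ exactly when $X_\tau=*$, or when $X_i=(i,A_i)$ for all $i\le\tau$.

For $v\in[J]^\tau$, give mass $1/2$ to $*$, mass $\gamma$ to each $(i,v_i)$, and the rest to $0$. Arm $a$ then has $\mathbb EY=2\gamma^\tau\mathbf 1\{a=v\}$. Choose $\gamma$ so that $2\gamma^\tau=\frac17\sqrt{J^\tau/K}$. The condition on $K$ makes this at most $\frac17(2\tau)^{-\tau}$, so $\gamma\le1/(2\tau)$ and the law is valid. Apply Lemma 2. ∎

## Appendix B. Proof of Theorem 3

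**Step 1: the design.** Let $T=T_j\ge2N$, and let $V=\sum_ta_{\pi_t}a_{\pi_t}^\top$ on the active span. We use the exchange argument for optimal designs (see Madan et al. 2019).

Take an active vector $a$, and put $V'=V+aa^\top$. Deleting one of these $T+1$ vectors, say $x$, leaves determinant $(1-x^\top V'^{-1}x)\det V'$. By optimality, $a$ has the smallest value of $x^\top V'^{-1}x$. These values sum to at most $N$, so $a^\top V'^{-1}a\le N/(T+1)$. The Sherman–Morrison formula gives $a^\top V^{-1}a\le2N/T$. Hence, for every $x\in\mathbb R^N$,
$$\langle a,x\rangle^2\le\frac{2N}T\sum_t\langle a_{\pi_t},x\rangle^2.\tag{5}$$

**Step 2: the error directions have small entropy.** Let $(\sigma^*,u^*)$ be the true parameter, and put
$$w(\sigma,u)=\bigl(v_{\pi_t}(\sigma,u)-v_{\pi_t}(\sigma^*,u^*)\bigr)_{t\le T}.$$
Let $W$ be the set of unit vectors $w/\|w\|_2$ with $w\ne0$. For fixed $\sigma$, the map $w$ is a polynomial of total degree at most $D=nm$.

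Warren (1968) proved that $k\ge n$ real polynomials of degree at most $D$ in $n$ variables take at most $(4eDk/n)^n$ sign patterns in $\{\pm1\}^k$. We combine this with the random separation argument of Dudley (1978).

Suppose that $M$ points of $W$ with the same $\sigma$ are $\zeta$-separated, where $\zeta\le2$. Put $y=(\log M)/n$ and assume $y\ge1$. A random hyperplane through the origin separates any given pair with probability at least $\zeta/\pi$. By a union bound, some $k=\lceil2\pi ny/\zeta\rceil$ hyperplanes separate all pairs and contain none of the points. Here $n\le k\le9ny/\zeta$.

Warren's bound gives $e^y\le100Dy/\zeta$. Since $y\le e^{y/2}$, we obtain $M\le(100D/\zeta)^{2n}$, which also holds when $y<1$. Thus $W$ has $\zeta$-covering number at most $n!(100D/\zeta)^{2n}$, where $D\le n(H+1)$.

**Step 3: least squares.** Given the earlier phases, the variables $\xi_t=y_t-\mathbb Ey_t$ are independent, centered and bounded. Apply Dudley's entropy bound in its tail form (Vershynin 2018, Theorem 8.1.6) to $W\cup\{0\}$. By Step 2, with probability at least $1-\delta$,
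$$\sup_{x\in W}\langle\xi,x\rangle\le C\sqrt{\Lambda+\log(1/\delta)}.$$
The vector $b$ with entries $\mathbb Ey_t-v_{\pi_t}(\sigma^*,u^*)$ has norm at most $\sqrt T/K\le1$ in a completed phase. The least-squares error $\hat w=w(\hat\sigma,\hat u)$ satisfies $\|\hat w\|_2^2\le2\langle\hat w,\xi+b\rangle$. Hence $\|\hat w\|_2\le C\sqrt{\Lambda+\log(1/\delta)}$.

Take $\delta_j=4^{j-j^*-1}$, and note that $1/K\le2^{-j-1}$. By (5), for large $C_1$ and with probability at least $1-\delta_j$, every active policy has fitted value within $2^{-j}$ of $V^\pi(p)/H$. Call phase $j$ successful in this case.

**Step 4: regret.** If $j^*<1$, then $K<4N\Lambda$ and the bound is trivial. Otherwise, suppose that phases $1,\dots,j$ succeed. Then an optimal policy stays active, and every surviving policy loses at most $4H2^{-j}$ per episode. If the first failure is in phase $j$, every policy run from that phase on loses at most $8H2^{-j}$, because the active sets are nested. Therefore
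$$\frac{\mathbb E[\mathrm{Regret}(K)]}H\le\sum_{j\le j^*}8\cdot2^{-j}(T_j+K\delta_j)+4K2^{-j^*}\le C\bigl(N\Lambda2^{j^*}+K2^{-j^*}\bigr).$$
By the choice of $j^*$, this is at most $C\sqrt{N\Lambda K}$. ∎

## Appendix C. Proof of Theorem 4

We need a version of the elliptical potential lemma (see Abbasi-Yadkori et al. 2011) for functions that are not quadratic.

**Lemma 3.** *Let $\Psi_1,\dots,\Psi_K:\mathbb R^N\to[0,\infty)$ be even and convex, vanish at $0$, and satisfy*
$$\Psi(x+y)+\Psi(x-y)\le2\Psi(x)+2\Psi(y).\tag{6}$$
*Suppose that vectors $w_1,\dots,w_K$ satisfy $\sum_{i<k}\Psi_i(w_k)\le1$ and $\sum_{i\le K}\Psi_i(w_k)\le R$ for all $k$, where $R\ge1$. Then*
$$\sum_k\min\{1,\Psi_k(w_k)\}\le CN\log(2NR).$$

*Proof.* Restrict to the span of the $w_k$, which we may take to be $\mathbb R^N$. Use as a basis $N$ of these vectors with the largest absolute determinant. By Cramer's rule, every $w_k$ then lies in $[-1,1]^N$. Put
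$$U_k(x)=\|x\|_1/N+\sum_{i<k}\Psi_i(x),\qquad I_k=\int e^{-U_k(x)}dx.$$
Each $U_k$ satisfies (6), and $I_1=(2N)^N$. At each basis vector, $U_{K+1}\le R+1$. By convexity and evenness, $U_{K+1}\le1$ on the cube $\|x\|_\infty\le1/(N(R+1))$. Thus
$$\log(I_1/I_{K+1})\le1+N\log(N^2(R+1)).$$

Fix $k$ and let $y=w_k/2$. Then $U_k(y)\le1$ by convexity, and $\Psi_k(y)\ge\Psi_k(w_k)/4$ by (6). Let $G_\pm(x)=e^{-U_k(x\pm y)}$. By (6), $\int\sqrt{G_+G_-}\ge I_k/e$. Since $\int\max(G_+,G_-)\le2I_k$, Cauchy–Schwarz gives
$$\int\min(G_+,G_-)\ge I_k/(2e^2).$$
For every $x$, convexity and evenness give $\max_\pm\Psi_k(x\pm y)\ge\Psi_k(y)$. Hence
$$2(I_k-I_{k+1})=\sum_\pm\int G_\pm(x)\bigl(1-e^{-\Psi_k(x\pm y)}\bigr)dx\ge\bigl(1-e^{-\Psi_k(y)}\bigr)\frac{I_k}{2e^2}.$$
It follows that $\log(I_k/I_{k+1})\ge\min\{1,\Psi_k(w_k)\}/(20e^2)$. Sum over $k$. ∎

We now prove the theorem. We may assume $N\le K$, since otherwise the bound is trivial.

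**Step 1: the net.** By John's theorem, there are affine coordinates in which $\mathbb B\subset\Theta\subset n\mathbb B$, where $\mathbb B$ is the unit ball. Let $\alpha=(HK)^{-2}$. Take an $\alpha$-net of $\Theta$ with at most $(1+2n/\alpha)^n$ points, and divide its points by $1+\alpha$ to obtain $\mathcal Q$. Then $1\le\beta\le Cr\log(rHK)$.

For each $\theta\in\Theta$, there is $\theta'\in\mathbb B\subset\Theta$ with $(\theta+\alpha\theta')/(1+\alpha)\in\mathcal Q$. So each $p$ is within total variation $\alpha$ of a law whose parameter lies in $\mathcal Q$. Passing to that law changes each value by at most $H^2\alpha$, and the law of the whole interaction by at most $HK\alpha$. The expected regret changes by at most $3$. We therefore assume that the true parameter $\theta^*$ lies in $\mathcal Q$.

**Step 2: confidence sets.** Let $z_{kj}$ be the plan of block $j$ in episode $k$, and put
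$$D_k(\theta)=\sum_j\mathrm{hel}\bigl(\bar P_\theta(\cdot|z_{kj}),\bar P_{\theta^*}(\cdot|z_{kj})\bigr).$$
Let $\mathcal L_k$ be the likelihood before episode $k$. For fixed $\theta$, the process
$$\sqrt{\mathcal L_k(\theta)/\mathcal L_k(\theta^*)}\,\exp\Bigl(\sum_{i<k}D_i(\theta)\Bigr)$$
is a nonnegative supermartingale. Indeed, a block with Hellinger term $h$ multiplies it by a factor with conditional mean $(1-h)e^h\le1$.

Let $\mathcal E_k$ be the event that this process is at most $e^\beta$ for all $\theta\in\mathcal Q$ at all times up to $k$. Ville's inequality gives $\mathbb P(\mathcal E_k)\ge1-1/K$. On $\mathcal E_k$, the algorithm keeps $\theta^*$, and
$$\sum_{i<k}D_i(\theta_k)\le2\beta.\tag{7}$$

**Step 3: regret of one episode.** Let $\nu_k$ be the expectation of $\min\{1,D_k(\theta_k)\}$ given the past episodes. We claim that
$$V^{\pi_k}(\theta_k)-V^{\pi_k}(\theta^*)\le24H\sqrt{\nu_k}.\tag{8}$$
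Throughout this step we condition on the past episodes, and expectations are under $\theta^*$. The outcomes determine the plans, and $\tau\sum_j\rho_\theta(z_{kj})\in[0,H]$. So the left side of (8) is at most
$$H\cdot\mathrm{TV}+\mathbb E\Bigl[\tau\sum_j|\rho_{\theta_k}(z_{kj})-\rho_{\theta^*}(z_{kj})|\Bigr],$$
where $\mathrm{TV}$ is the distance between the two laws of the outcome sequence.

Each squared reward difference is at most four times the corresponding term of $D_k(\theta_k)$. By Cauchy–Schwarz, the bracket is at most $\min\{H,4H\sqrt{D_k(\theta_k)}\}$. Its expectation is at most $4H\sqrt{\nu_k}$.

To bound $\mathrm{TV}$, let $(1+\xi_j)^2$, with $\xi_j\ge-1$, be the likelihood ratio of the $j$-th outcome. Let $h_j=\mathrm{hel}(P_{\theta_k}(\cdot|z_{kj}),P_{\theta^*}(\cdot|z_{kj}))$. Given the earlier outcomes, $\xi_j$ has mean $-h_j$ and second moment at most $2h_j$. We have $\mathrm{TV}=\mathbb E(1-\prod_j(1+\xi_j)^2)_+$, and
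$$\Bigl(1-\prod_j(1+\xi_j)^2\Bigr)_+\le2\Bigl|\sum_j\xi_j\Bigr|+4\sum_j\xi_j^2.$$
This inequality is trivial if $\sum\xi_j^2>1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Put $\nu=\mathbb E\min\{1,\sum_jh_j\}\le2\nu_k$ and $\xi_j'=\xi_j\mathbf 1\{h_1+\dots+h_j\le1\}$. The indicator is determined by the earlier outcomes. Hence
$$\mathbb P(\xi'\ne\xi)\le\nu,\qquad\mathbb E\sum_j\xi_j'^2\le2\nu,\qquad\mathbb E\Bigl|\sum_j\xi_j'\Bigr|\le\nu+\sqrt{2\nu},$$
where the last bound separates the drift from the martingale part. Thus $\mathrm{TV}\le11\nu+2\sqrt{2\nu}\le20\sqrt{\nu_k}$, which proves (8).

**Step 4: summing the errors.** For $a\ge0$, let $\psi_a(x)=\sqrt{a^2+x^2}-a$. This function is even, convex and $1$-Lipschitz. It satisfies (6), because it is a concave function of $x^2$ that vanishes at zero. For $b\ge0$,
$$\tfrac13(\sqrt b-\sqrt a)^2\le\psi_a(b-a)\le4(\sqrt b-\sqrt a)^2.\tag{9}$$
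To check (9) for $a\neq b$, write both quantities as fractions with numerator $(b-a)^2$. The denominator of $\psi_a(b-a)$ is between one and three times $\max\{a,b\}$. That of $(\sqrt b-\sqrt a)^2$ is between one and four times $\max\{a,b\}$.

Section 4.1 gives features $\Phi(\theta)\in\mathbb R^N$ and matrices $M_z$ with $\|\bar P_\theta(\cdot|z)-M_z\Phi(\theta)\|_1\le1/(2HK)$. Define
$$\Psi_i(w)=\sum_j\sum_y\psi_{\bar P_{\theta^*}(y|z_{ij})}\bigl((M_{z_{ij}}w)_y\bigr),\qquad w_k=\Phi(\theta_k)-\Phi(\theta^*).$$
There are at most $H$ blocks per episode, so (9) and the Lipschitz property give
$$\tfrac23D_i(\theta_k)-\tfrac1K\le\Psi_i(w_k)\le8D_i(\theta_k)+\tfrac1K\le9H.$$

The episodes in which $\mathcal E_k$ holds form an initial segment. On this segment, (7) gives $\sum_{i<k}\Psi_i(w_k)\le17\beta$. Apply Lemma 3 to the functions $\Psi_i/(17\beta)$ with $R=9HK$. This yields
$$\sum_k\mathbf 1_{\mathcal E_k}\min\{1,D_k(\theta_k)\}\le CN\beta\log(rHK).$$
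On $\mathcal E_k$, optimism bounds the regret of episode $k$ by the left side of (8). By Cauchy–Schwarz,
$$\mathbb E[\mathrm{Regret}(K)]\le H+24H\sqrt{K\,\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\nu_k}\le CH\sqrt{rNK}\,\log(rHK).\qquad∎$$
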